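# NONNEGATIVE POLYNOMIAL OPTIMIZATION OVER UNIT SPHERES WITH FEW EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Caccetta, Teo, and Wu maximize a form of fixed degree $d\ge3$ with nonnegative coefficients over the unit sphere of $\mathbb R^n$ with approximation bound $n^{-(d-2)/2}$, using a relaxation that a power method solves. We determine, up to logarithmic factors, how far methods that access the form through evaluations can improve this bound. With polylogarithmically many gradient evaluations, no deterministic method improves it. The best bound for a randomized method is its square root $n^{-(d-2)/4}$, which a randomized power method attains with $O(\log^2n)$ gradients. More generally, for $1\le N\le n^{d/2}$, the best randomized bound from $N$ adaptive linear measurements of the coefficients is $(N/n^{d/2})^{1/2}$, up to logarithmic factors in the bound and in $N$. Function values suffice to attain it when computation between evaluations is unrestricted. The lower bounds are unconditional and hold for positive tensors.

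**Key words.** nonnegative tensor, spectral norm, approximation bound, oracle complexity, power method

**AMS subject classifications.** 90C26, 90C60, 15A69, 68Q17

## 1. Introduction

The best rank-one approximation of a nonnegative tensor is found by maximizing a polynomial with nonnegative coefficients over unit spheres. Large instances are usually treated by power methods, which need only gradients of the objective. This paper asks how good a solution can be guaranteed from such information.

Fix $d\ge3$. Let $\mathcal A=(a_{i_1\dots i_d})$ be a nonnegative tensor with dimensions $2\le n_1\le\dots\le n_d$, and let
$$F_{\mathcal A}(x^1,\dots,x^d)=\sum a_{i_1\dots i_d}\,x^1_{i_1}\cdots x^d_{i_d}.$$
We study the three models of Zhou, Caccetta, Teo, and Wu [17]:
$$
\begin{aligned}
(P^1)\quad&\max\{F_{\mathcal A}(x,\dots,x):\ \|x\|=1\},\\
(P^2)\quad&\max\{F_{\mathcal A}(x,\dots,x,y,\dots,y):\ \|x\|=\|y\|=1\},\\
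(P^d)\quad&\max\{F_{\mathcal A}(x^1,\dots,x^d):\ \|x^1\|=\dots=\|x^d\|=1\}.
\end{aligned}
$$
In $(P^1)$ all dimensions equal $n$. In $(P^2)$ the vector $x\in\mathbb R^n$ occurs $p$ times and $y\in\mathbb R^m$ occurs $q=d-p$ times, where $n\le m$. The optimal value of $(P^d)$ is the spectral norm $\|\mathcal A\|$. It is attained at nonnegative vectors and is monotone in the entries. Put
$$V=n_1\cdots n_d,\qquad K=n_1\cdots n_{d-2},\qquad L=\lceil\log_2V\rceil .$$
Some results assume that no dimension exceeds the product of the others:
$$n_d\le\sqrt V. \tag{1.1}$$
This always holds for $(P^1)$, and it holds for $(P^2)$ when $q\ge2$.

A *measurement* returns the exact value of a linear functional of the real coefficients of the objective. Each functional may depend on earlier answers. A function value is one measurement, and a gradient is at most $dn_d$ measurements.

**Definition 1.1.** An algorithm has *approximation bound* $C\in(0,1]$ if, on every instance with optimal value $g_{\max}$, it returns a number $g$ with $Cg_{\max}\le g\le g_{\max}$. A randomized algorithm must do so with probability at least $2/3$.

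Our lower bounds apply to algorithms that return only a number. Our algorithms also return a feasible point with that value.

For $(P^1)$, the bound in [17] is $n^{-(d-2)/2}$. It comes from replacing the Euclidean ball by the $\ell^d$ ball, which gives a convex problem after a change of variables; see [8] for its bit complexity. The same exponent is available without nonnegativity [10, 16]. Barak, Kelner, and Steurer [3] used nonnegativity to obtain additive approximations. Bhattiprolu, Ghosh, Guruswami, Lee, and Tulsiani [4] obtained the bound $\Omega(n^{-(d-2)/4})$ in polynomial time, the best published exponent we know. Their algorithm uses the whole tensor and solves polynomially many eigenvalue problems. Their lower bounds for nonnegative forms are integrality gaps for particular relaxations.

General sparsification results do not answer our question. The method of [14] reads every entry and retains about $n^{d/2}\|\mathcal A\|_F^2/\|\mathcal A\|^2$ of them, and this quantity can be of order $n^d$ for nonnegative tensors [5]. We know of no earlier matching bounds on the number of evaluations for nonnegative tensors of order $d\ge3$.

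**Table 1.** *Best possible approximation bounds when all dimensions equal $n$, up to powers of $\log n$ in the bound and the budget. Computation between evaluations is not counted.*

| Budget | Deterministic | Randomized |
|---|---|---|
| polylogarithmically many gradients | $n^{-(d-2)/2}$ | $n^{-(d-2)/4}$ |
| $N$ values or measurements, $1\le N\le n$ | $N/n^{d/2}$ | $(N/n^{d/2})^{1/2}$ |
| $N$ values or measurements, $n<N\le n^{d/2}$ | at most $N/n^{d/2}$ | $(N/n^{d/2})^{1/2}$ |

**Contributions.** In section 2 we prove that $N$ measurements allow only $C=O(N/\sqrt V)$ for deterministic algorithms. Under (1.1), they allow only $C=O(\sqrt{NL}\,V^{-1/4})$ for randomized ones. The first result shows that the analysis of $(P^1)$ in [17] is sharp, and that no deterministic method with $n^{o(1)}$ gradient evaluations has a better exponent.

In section 3 we give the matching algorithms. A randomized power method attains $\Omega(K^{-1/4})$ with $O(L^2)$ gradients and nearly linear additional work. For $(P^1)$ this is the ratio of [4]. What is new is its cost, and its optimality at that cost. We then show, under (1.1), that function values attain the whole randomized tradeoff up to logarithmic factors. In particular, about $\sqrt V$ values, the square root of the number of entries, are necessary and sufficient for the bound $\Omega(L^{-d})$. This last algorithm uses exhaustive search on its samples and is not claimed to run in polynomial time.

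Throughout, constants in $O$, $\Omega$, and $\Theta$ depend only on $d$. Note that $L\ge3$. We write $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. A *sign vector* has independent uniform $\pm1$ coordinates. A *box* is a product $S=S_1\times\dots\times S_d$ of nonempty sets $S_i\subseteq[n_i]$. Its *mass* $\mathcal A(S)$ is the sum of the entries in it, and is one value of $F_{\mathcal A}$.

## 2. Lower bounds

We begin by reducing all three models to $(P^d)$.

**Lemma 2.1.** *An algorithm with bound $C$ for $(P^1)$ or $(P^2)$ yields one with bound $d^{-d}C$ for $(P^d)$ in the same dimensions, with the same number of measurements. Conversely, an algorithm with bound $C$ for $(P^d)$ that returns nonnegative vectors yields one with bound $d^{-d}C$ for $(P^1)$ or $(P^2)$. The numbers of values and gradients grow by at most a constant factor, apart from one final value.*

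*Proof.* Regard $(P^1)$ as the case $q=0$. For any nonnegative $\mathcal A$, let $h(x,y)=F_{\mathcal A}(x,\dots,x,y,\dots,y)$. Given nonnegative unit vectors $x^1,\dots,x^d$, put $x=\sum_{i\le p}x^i$ and $y=\sum_{i>p}x^i$. Then $h(x,y)\ge F_{\mathcal A}(x^1,\dots,x^d)$ and $\|x\|,\|y\|\le d$. Normalizing gives
$$d^{-d}\|\mathcal A\|\le\max h\le\|\mathcal A\|.$$
The coefficients of $h$ are linear in $\mathcal A$, so the first assertion follows.

For the second, represent $h$ by the nonnegative tensor $\mathcal A$ that is symmetric within each of the two groups of indices. For a sign vector $\epsilon\in\mathbb R^d$,
$$F_{\mathcal A}(x^1,\dots,x^d)=\frac1{p!\,q!}\,\mathbb E\Big[\epsilon_1\cdots\epsilon_d\;h\Big(\sum_{i\le p}\epsilon_ix^i,\sum_{i>p}\epsilon_ix^i\Big)\Big].$$
Hence $2^d$ values or gradients of $h$ give a value or gradient of $F_{\mathcal A}$. Run the algorithm for $(P^d)$ and convert its output as above. □

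The first reduction takes positive tensors to objectives with all coefficients positive.

**Theorem 2.1.** *A deterministic algorithm for $(P^1)$, $(P^2)$, or $(P^d)$ that makes at most $N\ge1$ measurements has bound $C=O(N/\sqrt V)$. This holds even if it need only work on positive tensors.*

*Proof.* By Lemma 2.1 it suffices to treat $(P^d)$. Run the algorithm on the all-ones tensor $\mathcal J$. It returns $g\le\|\mathcal J\|=\sqrt V$.

Consider the nonnegative tensors that give the same answers as $\mathcal J$ and have total mass $V$. They form a nonempty polytope, cut out of the nonnegative orthant by at most $N+1$ equations. A vertex $\mathcal A'$ has at most $N+1$ nonzero entries, so one entry is at least $V/(N+1)$.

The algorithm returns the same $g$ on the positive tensor $(\mathcal J+\mathcal A')/2$, whose norm is at least $V/(2N+2)$. Therefore $C\le(2N+2)/\sqrt V$. □

The proof counts only the measurements made on $\mathcal J$. On this tensor, Algorithm 3.1 of [17] stops after at most two gradient evaluations from any positive starting point. Its worst-case ratio for $(P^1)$ is thus $O(n^{-(d-2)/2})$, however many iterations it is allowed on other inputs.

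For randomized algorithms we hide one large entry among many random ones. We need a large set of positions whose indicator tensor has small norm. Tensors of this kind are studied by Cao, He, Li, and Wang [5]. We include a construction for the dimensions needed here.

**Lemma 2.2.** *Under (1.1), there is a set $E\subseteq[n_1]\times\dots\times[n_d]$ with $2^{-d(d-1)/2}\sqrt V\le|E|\le\sqrt V$ whose indicator tensor has norm $1$.*

*Proof.* Divide a circle of length $\ln V$ into arcs of lengths $\ln n_1,\dots,\ln n_d$. Let $w_{ij}=w_{ji}$ be the length of the set of points in arc $i$ whose antipode lies in arc $j$. By (1.1), $w_{ii}=0$. For $i\ne j$ put $k_{ij}=\lfloor e^{w_{ij}}\rfloor$. Then
$$\prod_{j\ne i}k_{ij}\le n_i,\qquad 2^{-d(d-1)/2}\sqrt V\le\prod_{i<j}k_{ij}\le\sqrt V.$$
For $\xi\in\prod_{i<j}[k_{ij}]$, let $\pi_i(\xi)$ list the coordinates of $\xi$ whose label contains $i$. Encode these lists injectively in $[n_i]$. Let $E$ consist of all tuples $(\pi_1(\xi),\dots,\pi_d(\xi))$, which are distinct.

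In the sum $\sum_\xi\prod_i x^i_{\pi_i(\xi)}$, each coordinate of $\xi$ occurs in exactly two factors. Sum over one coordinate at a time, using the Cauchy–Schwarz inequality to replace these two factors by their Euclidean norms in that coordinate. The result is $\prod_i\|x^i\|$. So the norm is at most $1$, and a single entry attains $1$. □

The next lemma is a standard argument from adaptive sensing; see [2].

**Lemma 2.3.** *Let $u\in\mathbb R^E$ be Gaussian with a fixed mean and identity covariance, let $j\in E$ be uniform and independent of $u$, and let $\tau>0$. For any randomized algorithm making at most $N$ measurements, the distributions of its output on $u$ and on $u+\tau e_j$ have total variation distance at most $\frac\tau2\sqrt{N/|E|}$.*

*Proof.* By convexity we may fix the internal randomness. By orthogonalization and padding, we may assume that the measurement vectors $v_1,\dots,v_{N'}$ are orthonormal, where $N'=\min\{N,|E|\}$.

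Let $P_0$ and $P_j$ be the laws of the answers on $u$ and on $u+\tau e_j$, for fixed $j$. Given the first $t-1$ answers, the centered input is still standard Gaussian on the orthogonal complement of $v_1,\dots,v_{t-1}$. So answer $t$ is Gaussian with variance $1$ under both laws, and the means differ by $\tau v_t(j)$. The chain rule for relative entropy gives
$$\sum_{j\in E}D(P_0\|P_j)=\frac{\tau^2}2\,\mathbb E_0\sum_t\|v_t\|^2\le\frac{\tau^2N}2 .$$
Apply Pinsker's inequality, average over $j$, and use concavity of the square root. □

**Theorem 2.2.** *Assume (1.1). A randomized algorithm for $(P^1)$, $(P^2)$, or $(P^d)$ that makes at most $N\ge1$ measurements has bound*
$$C=O\big(\sqrt{NL}\;V^{-1/4}\big).$$
*This holds even if it need only work on positive tensors.*

*Proof.* Again we treat $(P^d)$. Let $b=2\sqrt L$ and $\tau=3b/C$. Give $\mathcal A_0$ independent Gaussian entries of mean $b$ and variance $1$ on the set $E$ of Lemma 2.2, and entries $1/V$ elsewhere. Obtain $\mathcal A_1$ by adding $\tau$ at a uniform position of $E$. On inputs that are not positive, stop the algorithm after $N$ measurements with an arbitrary output if necessary.

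With probability at least $1-2|E|e^{-2L}\ge19/20$, all entries of $\mathcal A_0$ on $E$ lie in $(0,2b)$. Both tensors are then positive, and
$$\|\mathcal A_0\|\le2b+1\le3b,\qquad \|\mathcal A_1\|>\tau .$$
Thus the output is at most $3b$ on $\mathcal A_0$, and exceeds $3b$ on $\mathcal A_1$, each with probability at least $\frac23\cdot\frac{19}{20}$. The two output distributions have distance at least $1/4$. Lemma 2.3 now gives $C\le12\sqrt{NL/|E|}$. □

The same set $E$ also limits algorithms that read every entry but have little memory. We use the reduction of Alon, Matias, and Szegedy [1].

**Corollary 2.1.** *Assume (1.1). Let $\mathcal A$ be given as a stream of index tuples, each entry being the number of occurrences of its tuple. A randomized algorithm for $(P^d)$ with bound $C$, using $k$ passes and $b$ bits of memory, satisfies $kb=\Omega(C^2\sqrt V)$.*

*Proof.* Let $t=\lfloor1/C\rfloor+1$ players hold subsets of $E$. The subsets are promised either to be pairwise disjoint, or to have one common element and be otherwise disjoint. Distinguishing the cases with probability $2/3$ requires $\Omega(|E|/t)$ bits of communication [9, 12].

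Stream the subsets in order. In the first case $\|\mathcal A\|\le1$, and in the second $C\|\mathcal A\|\ge Ct>1$. Passing on the memory contents therefore gives a protocol with $O(tkb)$ bits. □

## 3. Algorithms attaining the bounds

By Lemma 2.1 it suffices to give algorithms for $(P^d)$ that return nonnegative vectors. We use exact arithmetic and coins of prescribed bias. Write $\omega=\|\mathcal A\|$ and assume $\omega>0$.

For $I=(i_1,\dots,i_{d-2})$, let $A_I$ be the $n_{d-1}\times n_d$ slice of $\mathcal A$ at $I$, and put
$$\beta=\Big\|\sum_IA_I\Big\|.$$
Coordinates of unit vectors are at most $1$, so nonnegativity gives $\beta\ge\omega$.

### 3.1. Deterministic methods

**Lemma 3.1.** *Let $B$ be a nonnegative matrix with at most $V$ columns. Then $O(L)$ multiplications by $B$ and $B^T$ yield nonnegative unit vectors $y,z$ with $y^TBz\ge\|B\|/2$.*

*Proof.* Assume $B\ne0$ and put $z_t=(B^TB)^t\mathbf 1$. A nonnegative leading unit eigenvector of $B^TB$ has inner product at least $1$ with $\mathbf 1$. Hence $\|z_L\|\ge\|B\|^{2L}$, while $\|z_0\|\le2^{L}$. For some $t<L$ we therefore have
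$$\|B\|\,\|Bz_t\|\ge\|z_{t+1}\|\ge\tfrac12\|B\|^2\|z_t\|.$$
Normalize $Bz_t$ and $z_t$ for the best $t$. □

**Theorem 3.1.** *The following hold for deterministic algorithms in each of the three models.*

(i) *$O(L)$ gradient evaluations give the bound $\Omega(K^{-1/2})$.*

(ii) *If all dimensions equal $n$ and $N\in[n]$, then $O(NL)$ function values give the bound $\Omega(N/n^{d/2})$.*

*Proof.* (i) Take $x^i=\mathbf 1/\sqrt{n_i}$ for $i\le d-2$, and apply Lemma 3.1 to $\sum_IA_I$. The value obtained is at least
$$\frac{\beta}{2\sqrt K}\ge\frac{\omega}{2\sqrt K}. \tag{3.1}$$

(ii) Split each index set into $N$ blocks of size at most $2n/N$. Summing over products of blocks gives an $N\times\dots\times N$ tensor. Its norm is at least $\omega$, as one sees by replacing each block of an optimal vector by its largest coordinate. Its gradient costs $dN$ values of $F_{\mathcal A}$.

The method of (i) finds a point of value at least $\frac12N^{-(d-2)/2}\omega$ for this tensor. Extend the vectors to be constant on blocks. Normalizing them loses a factor of at most $(2n/N)^{d/2}$. □

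### 3.2. Sampling from evaluations

Put $\gamma=9^d$. Let $\xi$ be a vector-valued multilinear function of at most $d$ independent sign vectors. Then
$$\mathbb E\|\xi\|^4\le\gamma\,(\mathbb E\|\xi\|^2)^2. \tag{3.2}$$
For scalar $\xi$ this is Bonami's lemma [15, Chapter 9]. The vector case follows from $\mathbb E\xi_i^2\xi_j^2\le(\mathbb E\xi_i^4\,\mathbb E\xi_j^4)^{1/2}$.

We also use the Chernoff bounds [6, Theorem 1.1]. If $X$ is a sum of independent $[0,1]$-valued variables, then
$$\Pr(X<\tfrac12\mathbb EX)\le e^{-\mathbb EX/8},\qquad \Pr(X\ge h)\le2^{-h}\quad\text{for }h\ge6\,\mathbb EX. \tag{3.3}$$

**Lemma 3.2.** *Let $(w_I)$ be a nonzero real tensor of order at most $d$ with at most $V$ entries, accessed through values of its multilinear form.*

(i) *If it is nonnegative, then $O(L)$ values suffice to draw an index from any box of positive mass, with probability proportional to its entry.*

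(ii) *For arbitrary signs, $O(L^2)$ values suffice to draw an index so that each $I$ has probability at least $w_I^2/(3\sum_Jw_J^2)$.*

*Proof.* Repeatedly halving one side of a box gives a binary tree of depth at most $D=L+d$, whose leaves are single indices. For (i), descend the tree and choose each child in proportion to its mass.

For (ii), let $W_1,W_2$ be the sums of squared entries in the two children of the current node. Evaluate the form at independent sign vectors restricted to the sides of child $i$, and square the result. Let $X_i$ be the average of $\gamma D$ independent such squares. By (3.2),
$$\mathbb EX_i=W_i,\qquad \mathbb EX_i^2\le(1+1/D)W_i^2.$$
Move to child $i$ with probability $X_i/(X_1+X_2)$, choosing arbitrarily if both vanish. Let $\rho_i$ be the overall probability of this move. Cauchy–Schwarz and independence give
$$W_i^2\le\rho_i\,\mathbb E[X_i(X_1+X_2)]\le\rho_i(1+1/D)\,W_i(W_1+W_2).$$
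Multiply the resulting lower bounds on $\rho_i$ along the path to an index with $w_I\ne0$. The ratios telescope, and $(1+1/D)^D<3$. □

### 3.3. A randomized power method

The analysis in [4] balances the uniform vector against the best slice. We show that a good enough slice can be found without examining all $K$ of them. Put $\nu=n_{d-1}+n_d$ and
$$H_I=\begin{pmatrix}0&A_I\\A_I^T&0\end{pmatrix},\qquad H(x^1,\dots,x^{d-2})=\sum_Ix^1_{i_1}\cdots x^{d-2}_{i_{d-2}}H_I .$$
One gradient of $F_{\mathcal A}$ gives the product of $H(x^1,\dots,x^{d-2})$ with any vector. On symmetric $\nu\times\nu$ matrices define
$$\Phi(X)=\sum_IH_IXH_I,\qquad U_t=\Phi^t(\mathrm{Id}).$$
The map $\Phi$ is self-adjoint and preserves positive semidefiniteness. Its matrix $\sum_IH_I\otimes H_I$ is familiar from tensor principal component analysis [11].

**Lemma 3.3.** (i) *$\|U_{L+1}\|_F\ge\frac12\omega^2\|U_L\|_F>0$.*

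(ii) *For symmetric $X,Y$ and $\sigma>0$,*
$$\sum_{I:\ \|A_I\|\le\sigma}\operatorname{tr}(XH_IYH_I)\le\sigma\beta\,\|X\|_F\|Y\|_F .$$

*Proof.* (i) An optimal point gives $H=\sum_Ic_IH_I$ with $\sum_Ic_I^2=1$ and $\|H\|=\omega$. For $P\succeq0$ and any $v$,
$$v^THPHv=\Big\|\sum_Ic_IP^{1/2}H_Iv\Big\|^2\le v^T\Phi(P)v.$$
By induction $U_t\succeq H^{2t}$, so $\|U_t\|_F\ge\omega^{2t}$.

Since $\|U_t\|_F^2=\langle U_{t-1},U_{t+1}\rangle$, the ratios $\|U_{t+1}\|_F/\|U_t\|_F$ are nondecreasing. The product of the first $L+1$ ratios is at least $\omega^{2(L+1)}/\sqrt\nu$. As $\nu\le2^L$, the last is at least $\omega^2/2$.

(ii) Let $X_j,Y_k$ denote columns. If $\|H_I\|=\|A_I\|\le\sigma$, then nonnegativity of the entries of $H_I$ gives
$$\operatorname{tr}(XH_IYH_I)=\sum_{j,k}(H_I)_{jk}\,X_j^TH_IY_k\le\sigma\sum_{j,k}(H_I)_{jk}\|X_j\|\|Y_k\|.$$
The right side is nonnegative for every $I$. Sum it over all $I$ and use $\|\sum_IH_I\|=\beta$. □

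The algorithm never forms $U_t$. It generates vectors with covariance $U_t$ by multiplying by random matrices. The fourth moment of a single such product may grow too quickly, so we keep $O(L)$ vectors and mix them at every step.

**Algorithm 3.1.**

**Step 0.** Put $r=\gamma(L+1)$. Let $Z_0\in\mathbb R^{\nu\times r}$ have independent sign vectors as columns.

**Step 1.** For $t=1,\dots,L+1$, form each column of $Z_t$ as
$$r^{-1/2}H(\epsilon^1,\dots,\epsilon^{d-2})\,Z_{t-1}\eta,$$
with fresh independent sign vectors $\epsilon^1,\dots,\epsilon^{d-2},\eta$ for every column.

**Step 2.** Perform Steps 0 and 1 twice, independently. Let $y$ be the first column of $Z_L$ in the first run, and $z$ the first column of $Z_{L+1}$ in the second.

**Step 3.** Draw $I$ by applying the procedure of Lemma 3.2(ii) to $w_I=y^TH_Iz$.

**Step 4.** Complete $(e_{i_1},\dots,e_{i_{d-2}})$ to a feasible point by applying Lemma 3.1 to $A_I$. Return the better of this point and the point of Theorem 3.1(i).

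**Lemma 3.4.** *For $1\le t\le L+1$, each column $v$ of $Z_t$ satisfies $\mathbb Evv^T=U_t$ and*
$$\mathbb E(v^TPv)^2\le3\gamma\,\langle P,U_t\rangle^2\qquad\text{for all }P\succeq0 .$$

*Proof.* Put $\Sigma_t=Z_tZ_t^T/r$. Given $Z_{t-1}$, the columns of $Z_t$ are independent, each with second moment matrix $\Phi(\Sigma_{t-1})$. Since $\mathbb E\Sigma_0=\mathrm{Id}$, the first claim follows. Applying (3.2) to $P^{1/2}v$ gives
$$\mathbb E[(v^TPv)^2\mid Z_{t-1}]\le\gamma\,\langle\Phi(P),\Sigma_{t-1}\rangle^2. \tag{3.4}$$
Averaging over the $r$ independent columns, we get
$$\mathbb E[\langle P,\Sigma_t\rangle^2\mid Z_{t-1}]\le(1+\gamma/r)\,\langle\Phi(P),\Sigma_{t-1}\rangle^2 .$$
Likewise $\mathbb E\langle P,\Sigma_0\rangle^2\le(1+\gamma/r)\langle P,\mathrm{Id}\rangle^2$. By induction, for $t\le L$ and all $P\succeq0$,
$$\mathbb E\langle P,\Sigma_t\rangle^2\le(1+\gamma/r)^{t+1}\langle P,U_t\rangle^2\le3\langle P,U_t\rangle^2 .$$
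Use this with $\Phi(P)$ and $t-1$ in (3.4). □

**Theorem 3.2.** *For each of the three models, a randomized algorithm attains the bound $\Omega(K^{-1/4})$ with $O(L^2)$ gradient evaluations, $O(n_dL^3)$ further arithmetic operations, and storage for $O(n_dL)$ numbers. If $n_{d-1}=n_d$, no randomized algorithm with $O(L^2)$ gradient evaluations improves this bound by more than a factor $O(L^{3/2})$.*

*Proof.* In Algorithm 3.1, let $W=\sum_Iw_I^2=y^T\Phi(zz^T)y$. By independence,
$$\mathbb EW=\langle U_L,\Phi(U_{L+1})\rangle=\|U_{L+1}\|_F^2>0 .$$
Apply Lemma 3.4 first to $y$, with $z$ fixed, and then to $z$:
$$\mathbb EW^2\le3\gamma\,\mathbb E(z^TU_{L+1}z)^2\le9\gamma^2(\mathbb EW)^2 .$$
Put $c=1/(72\gamma^2)$. The Paley–Zygmund inequality gives $\Pr(W\ge\frac12\mathbb EW)\ge2c$.

Let $\sigma=c\,\omega^2/(8\beta)$, and let $W'$ be the sum of $w_I^2$ over the slices with $\|A_I\|\le\sigma$. Since $\mathbb Ew_I^2=\operatorname{tr}(U_LH_IU_{L+1}H_I)$, Lemma 3.3 gives
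$$\mathbb EW'\le\sigma\beta\|U_L\|_F\|U_{L+1}\|_F\le\frac{2\sigma\beta}{\omega^2}\,\mathbb EW=\frac c4\,\mathbb EW .$$
By Markov's inequality, $\Pr(W'\ge\frac14\mathbb EW)\le c$. So $W'<W/2$ with probability at least $c$. Step 3 therefore selects a slice with $\|A_I\|>\sigma$ with probability at least $c/6$. In that event, by (3.1), the value returned is at least
$$\frac12\max\Big\{\sigma,\frac\beta{\sqrt K}\Big\}\ge\frac12\Big(\frac{\sigma\beta}{\sqrt K}\Big)^{1/2}=\sqrt{c/32}\;K^{-1/4}\omega .$$
The best of $\lceil12/c\rceil$ independent runs has this value with probability at least $2/3$.

Step 1 uses $r(L+1)$ gradients and $O(\nu r^2L)$ other operations, and stores two matrices at a time. In Step 3, a value of the multilinear form of $(w_I)$ is $y^TH(x^1,\dots,x^{d-2})z$, which costs one gradient and $O(n_d)$ operations. Step 4 uses $O(L)$ gradients. This gives the stated costs.

If $n_{d-1}=n_d$, then (1.1) holds and $V=Kn_d^2$. Theorem 2.2 with $N=O(n_dL^2)$ gives $C=O(L^{3/2}K^{-1/4})$. □

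For example, in the biquadratic case $p=q=2$ with $n\le m$, the bound $(mn)^{-1/2}$ of [17] becomes $\Omega(n^{-1/2})$. This is optimal at the stated cost, up to logarithmic factors.

### 3.4. Methods using function values

We now match Theorem 2.2 for every budget. For a box $S$ put
$$\operatorname{val}(S)=\mathcal A(S)/\sqrt{|S|}.$$
This is the objective value at the normalized indicator vectors of its sides. Let $\lambda$ be the largest value of a box.

For $d=2$, finding $\lambda$ is the directed densest subgraph problem, where sampling methods are known [7, 13]. Our use of Chernoff bounds over all small boxes follows that literature. The number of boxes depends on their side lengths, so we need different sampling schemes for different shapes.

**Lemma 3.5.** *We have $\lambda\ge L^{-d/2}\omega$. If $\operatorname{val}(S)=\lambda$, then for each $i$ and each $j\in S_i$, the entries of $S$ with $i$th index $j$ have total mass at least $\mathcal A(S)/(2|S_i|)$.*

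*Proof.* Sort a nonnegative unit vector so that $x_1\ge\dots\ge x_{n_i}\ge x_{n_i+1}:=0$. It is a nonnegative combination of normalized indicators of initial segments. The coefficients sum to
$$\sum_k(x_k-x_{k+1})\sqrt k=\sum_kx_k(\sqrt k-\sqrt{k-1})\le(1+\ln n_i)^{1/2}\le\sqrt L .$$
Multilinearity gives the first claim.

By maximality, deleting $j$ from $S_i$ leaves mass at most
$$\mathcal A(S)\sqrt{1-1/|S_i|}\le\mathcal A(S)\big(1-1/(2|S_i|)\big).$$
This gives the second. □

**Theorem 3.3.** *Assume (1.1), and let $1\le N\le\sqrt V$. For each of the three models, a randomized algorithm with $O(NL^{d+6})$ function values and unrestricted computation attains the bound*
$$\Omega\big(L^{-d}\sqrt N\,V^{-1/4}\big).$$

*Proof.* Put $\alpha=V^{1/4}/\sqrt N\ge1$ and $\mu=\lambda/\alpha$. By Lemma 3.5, it suffices to find a box of value $\Omega(L^{-d/2}\mu)$.

Evaluate the total mass $M$ of $\mathcal A$ and keep the full box as a candidate. Its value is $M/\sqrt V$, so we may assume
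$$M\le\mu\sqrt V. \tag{3.5}$$

Fix a box $S$ of value $\lambda$. Choose integer powers of two $s_1,\dots,s_d,\delta$ with
$$|S_i|\le s_i<2|S_i|,\qquad \frac{\mathcal A(S)}{2M}<\delta\le\frac{\mathcal A(S)}M,$$
and put $s=s_1\cdots s_d$. Since $\mathcal A(S)\ge\lambda\ge M/\sqrt V$, we have $\delta\ge\frac12V^{-1/2}$. Also $\mathcal A(S)=\Theta(\lambda\sqrt s)$, so (3.5) gives
$$\frac{\sqrt s}{\alpha\delta}=O(N). \tag{3.6}$$

We first describe a procedure that is told $s_1,\dots,s_d,\delta$ and one more power of two $\varphi\in[\delta/4,1]$, specified in Case 2. Relabel the modes so that $s_1\le\dots\le s_d$. The ordering of the $n_i$ is not used below; we need only $n_i\le\sqrt V$ for all $i$.

*Case 1: $s\le\alpha^2$.* Call an entry heavy if it is at least $\mu/2$, and light otherwise. The light entries of $S$ have mass at most $\mu|S|/2\le\mathcal A(S)/2$. By Cauchy–Schwarz, the squares of the heavy entries of $S$ sum to at least $\mathcal A(S)^2/(4|S|)=\lambda^2/4$.

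By (3.5), the squares of all light entries of $\mathcal A$ sum to at most $\mu M/2\le\lambda^2N/2$. Lemma 3.2(ii) therefore draws a heavy entry with probability at least $1/(3+6N)$. Draw and evaluate $\lceil18N\rceil$ entries. With probability at least $1-e^{-2}$, one of them is a box of value at least $\mu/2$. The cost is $O(NL^2)$.

*Case 2: $s>\alpha^2$ and $s_d<\alpha^2s_{d-1}$.* By continuity there is $t\in(1,s_{d-1})$ such that the numbers $t_i=\min\{s_i,t\}$ satisfy $\prod_it_i=s/\alpha^2$. Since $t_{d-1}=t_d=t$, we have $t\le\sqrt s/\alpha$. Thus $t/\delta=O(N)$ by (3.6).

Color each index of mode $i$ independently and uniformly with one of $\kappa_i=\lceil s_i/t_i\rceil$ colors. The products of color classes, which we call cells, number at most $\kappa=\prod_i\kappa_i\le2^d\alpha^2$. By (3.3), except with probability $2V2^{-6L}$, every color class meets the corresponding $S_i$ in at most $6Lt_i$ indices. Assume that this holds.

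Call a cell $R$ rich if $\mathcal A(R\cap S)\ge\mathcal A(S)/(2\kappa)$. Rich cells contain at least half of the mass of $S$. Define
$$\phi(R)=\mathcal A(R\cap S)/\mathcal A(R)\ \text{ for rich }R,\qquad\phi(R)=0\ \text{ otherwise}.$$
By Lemma 3.2(i), we can draw a cell $R$ with probability $\mathcal A(R)/M$. For this draw, $\mathbb E\phi(R)\ge\delta/2$.

Values below $\delta/4$ contribute at most $\delta/4$ to this expectation. The remaining values lie in at most $2L$ intervals $[\varphi,2\varphi)$, with $\varphi\in[\delta/4,1]$ a power of two. Hence some such $\varphi$ satisfies
$$\Pr(\phi(R)\ge\varphi)\ge\frac\delta{16L\varphi}.$$
This is the last parameter given to the procedure. Draw $\lceil48L\varphi/\delta\rceil$ cells. Except with probability $e^{-3}$, one of them has $\phi(R)\ge\varphi$.

In each drawn cell $R$, draw $k=\lceil14L^2t/\varphi\rceil$ independent indices by Lemma 3.2(i). Among the boxes $T\subseteq R$ with $|T_i|\le6Lt_i$ for all $i$, select one containing the most samples, and evaluate it. There are at most $V^{6Lt}\le2^{6L^2t}$ such boxes.

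Consider the first drawn cell with $\phi(R)\ge\varphi$, and put $h=k\phi(R)/2\ge7L^2t$. The box $R\cap S$ is eligible. By (3.3), it receives at least $h$ samples except with probability $e^{-h/4}$. A box of mass less than $\mathcal A(R\cap S)/12$ receives at least $h$ samples with probability at most $2^{-h}$. So, except with probability $e^{-h/4}+2^{-L^2}$, the selected box satisfies
$$\operatorname{val}(T)\ge\frac{\mathcal A(S)}{24\kappa}\Big((6L)^d\frac s{\alpha^2}\Big)^{-1/2}=\Omega(L^{-d/2}\mu).$$
The total failure probability is less than $0.1$. The cost is
$$O(L\varphi/\delta)\cdot O(L^2t/\varphi)\cdot O(L)=O(NL^4).$$

*Case 3: $s>\alpha^2$ and $s_d\ge\alpha^2s_{d-1}$.* Here we first choose the $d-1$ shorter sides, which avoids a union bound over the longest one. Call $T=T_1\times\dots\times T_{d-1}$ eligible if $1\le|T_i|\le s_i$ for all $i<d$. There are at most $2^{Ls_{d-1}}$ eligible sets. Write $\mathcal A(T,j)=\mathcal A(T\times\{j\})$ and put
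$$\theta=\frac{\delta M}{2s_d}=\Theta\Big(\frac{\lambda\sqrt s}{s_d}\Big).$$
By Lemma 3.5, the set $T^*=S_1\times\dots\times S_{d-1}$ satisfies $\mathcal A(T^*,j)\ge\theta$ for more than $s_d/2$ indices $j$. Call $T$ poor if $\mathcal A(T,j)>\theta/12$ for fewer than $s_d/100$ indices $j$.

A trial proceeds as follows. Choose $j\in[n_d]$ uniformly and evaluate the mass $M_j$ of all entries with last index $j$. Draw $k_j=\lceil16LM_j/\theta\rceil$ independent indices from these entries by Lemma 3.2(i), and give each the weight $M_j/k_j$. No index is drawn if $M_j=0$. A set $T$ passes the trial if $T\times\{j\}$ receives weight at least $\theta/2$.

In units of $\theta/(16L)$, this weight is a sum of independent $[0,1]$-valued variables with mean $16L\,\mathcal A(T,j)/\theta$. By (3.3), given $j$, the set $T$ passes with probability

- at least $1/2$, if $\mathcal A(T,j)\ge\theta$;
- at most $2^{-8L}\le1/(100n_d)$, if $\mathcal A(T,j)\le\theta/12$.

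Thus $T^*$ passes with probability at least $s_d/(4n_d)$, and a poor set passes with probability at most $s_d/(50n_d)$.

Run $k=\lceil32Ls_{d-1}n_d/s_d\rceil$ independent trials, and select an eligible $T$ that passes most often. Put $h=ks_d/(8n_d)\ge4Ls_{d-1}$. By (3.3), $T^*$ passes at least $h$ times except with probability $e^{-L}$. Each poor set passes at least $h$ times with probability at most $2^{-h}$. So $T$ is not poor, except with probability $e^{-L}+2^{-3L}$.

To choose the last side, inspect each $j\in[n_d]$ independently with probability $\min\{1,10^4/\alpha^2\}$. Let $T_d$ consist of the inspected indices with $\mathcal A(T,j)>\theta/12$. If every index is inspected, then $|T_d|\ge s_d/100$. Otherwise $\mathbb E|T_d|\ge100s_d/\alpha^2\ge100$. In either case, $|T_d|\ge s_d/(100\alpha^2)$ except with probability $e^{-12}$. Then
$$\operatorname{val}(T\times T_d)\ge\frac{\theta\sqrt{|T_d|}}{12\sqrt{s/s_d}}=\Omega(\mu).$$
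The total failure probability is again less than $0.1$.

For the cost, note that $n_d/\alpha^2\le N$ by (1.1). Hence $k=O(LN)$, and the last step uses $O(N)$ values in expectation. The expected number of indices drawn in all trials is at most
$$k\Big(1+\frac{16LM}{n_d\theta}\Big)=k+O(L^2s_{d-1}/\delta).$$
Since $s_{d-1}^2\le s_{d-1}s_d/\alpha^2\le s/\alpha^2$, this is $O(NL^2)$ by (3.6). The expected cost is therefore $O(NL^3)$.

*Removing the given parameters.* There are $O(L^{d+2})$ choices of $(s_1,\dots,s_d,\delta,\varphi)$. Run the procedure for each choice. In Case 2, use the same coloring for all choices that differ only in $\varphi$, since the correct $\varphi$ may depend on the coloring.

Stop each run after $c'NL^4$ values. For a sufficiently large constant $c'$, the correct run is never interrupted in Cases 1 and 2. By Markov's inequality, it is interrupted with probability at most $0.1$ in Case 3. Evaluate all boxes produced and return the best. This succeeds with probability at least $2/3$ and uses $O(NL^{d+6})$ values. □

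## 4. Conclusion

For fixed degree and equal dimensions, the exponent $(d-2)/2$ of [17] is optimal for deterministic methods with polylogarithmically many gradient evaluations. Randomization lowers it to $(d-2)/4$ and no further. For randomized methods with $N\le n^{d/2}$ measurements, the best bound is $(N/n^{d/2})^{1/2}$ up to logarithmic factors. These are limits on information, and they do not restrict polynomial-time algorithms that store the whole tensor. We have not optimized the constants or tested the algorithms numerically.

Three questions remain open here: the deterministic tradeoff for $N>n$, the randomized tradeoff for polynomially many gradients, and whether $n^{d/2+o(1)}$ function values suffice for a bound arbitrarily close to $1$.
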